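# On the classification of finite-dimensional closed attractors and their basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther and Segal showed that the compact attractors of flows on manifolds are, up to homeomorphism, the finite-dimensional compacta with the shape of a finite polyhedron. We prove the corresponding theorem for closed attractors, which need not have the shape of their basins. Let $A$ be non-empty, locally compact, separable, metrizable and finite-dimensional. We determine which maps from $A$ to a path-connected space are, up to homotopy equivalence of the target, the inclusion of a uniformly asymptotically stable closed set into its basin, for a semiflow on a Euclidean neighbourhood retract. They are the proper maps into finite-dimensional, locally finite polyhedra that are *shape equivalences relative to infinity*. Each of them is realized by a smooth gradient flow on a Euclidean space of sufficiently large dimension, with the standard metric. As a consequence, a surface without boundary is homeomorphic to a global attractor in some Euclidean space if and only if it is homeomorphic to an open subset of the plane.

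***Keywords***: attractors, basins of attraction, shape theory, stability

***AMS Subject Classification (2020)***: 37B25, 55P55, 55P57, 93D20

## 1 Introduction

A compact attractor has the shape of its basin of attraction, and it is known which compact spaces are attractors. For closed attractors the first statement is false [LYC22]. Jongeneel [Jon25] characterized, through cofibrations adapted to the metric, when a closed attractor is nevertheless a strong deformation retract of its basin. This leaves open how the two are related in general.

**Question:** "*Which spaces $A$ are closed attractors, and which basins $B(A)$ can they have?*"

The question matters for feedback design. Kernels of output maps, synchronization manifolds and the optimizers of overparametrized loss functions are often unbounded [Jon25, Sec. 1]. The usual topological obstructions to global stabilization compare the homotopy type or shape of the target with that of the state space. For an unbounded target they need further hypotheses on its geometry at infinity. One would like to know which obstructions remain without such hypotheses, and whether they are the only ones.

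We answer the question for semiflows on Euclidean neighbourhood retracts, a class that contains all manifolds, and for path-connected basins. The attractor is considered up to homeomorphism, the basin up to homotopy equivalence, and the ambient dimension is free. Theorem 4.8 says that the only obstruction is the following one:

> *The basin is homotopy equivalent to a polyhedron $P$, in such a way that the inclusion of $A$ becomes a proper map $A\to P$ which is a shape equivalence relative to infinity.*

This notion (Definition 2.3) arises from ordinary shape equivalence by holding all maps and homotopies fixed near infinity. When the condition holds, $A$ is an attractor of a smooth gradient flow on some $\mathbb R^N$, with the Euclidean metric and with a basin of the prescribed homotopy type. If $P$ is contractible, the basin can be taken to be all of $\mathbb R^N$. Here are some consequences.

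1. *An obstruction independent of the metric.* If the attractor is a manifold, the ranks of its intersection pairings are bounded by the Betti numbers of the basin. A punctured torus or an open Möbius band is therefore never a global attractor in $\mathbb R^N$, however it is embedded.
2. *Explicit answers.* A surface without boundary can be a global attractor exactly when it is homeomorphic to an open subset of $\mathbb R^2$. The tangent bundle of a closed, connected, oriented manifold $M$ of positive dimension can be one exactly when $\chi(M)=0$.
3. *Flexibility.* Non-empty open subsets of global attractors can be global attractors. The basin of a smoothly embedded line can have the homotopy type of any connected, finite-dimensional, locally finite polyhedron.

The closest earlier result is the theorem of Günther and Segal [GS93], which is the compact case. See also [BG89, Gar91, KR00], and [Gün95, PRS11] for differentiable realizations of compact attractors. Without compactness, Lin, Yao and Cao [LYC22] disproved Wilson's assertion [Wil67] that the basin of a stable submanifold is a tubular neighbourhood. Boumal, Criscitiello and Rebjock [BCR26] recently classified the minimizer sets of smooth, globally Polyak–Łojasiewicz functions on $\mathbb R^N$: they are the contractible manifolds. Sontag [Son26] obtains the same list for a wider class of gradient inequalities. Those hypotheses force the attractor to be homotopy equivalent to its basin. We are not aware of an earlier classification that covers the cases where it is not.

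Several ingredients are borrowed. Retraction along orbits onto sublevel sets is used in [KR00, Jon25]. Our alternating engulfing argument is modelled on complement theorems in shape theory [Cha72], and Lemma 4.6 is a relative form of Mazur's stabilization principle [Maz61]. Two further ideas handle non-compactness. We choose the Lyapunov function so that the retractions between its sublevel sets are proper. Conversely, we embed $A$ so that it fills $P$ more and more densely towards infinity. The metric neighbourhoods of $A$ and $P$ are then comparable outside compact sets.

Section 2 contains background and the main definition. Section 3 recalls the compact theorem and gives two examples. Section 4 contains the classification and its consequences, and Section 5 concludes.

## 2 Preliminaries and notation

### 2.1 General topology

Maps are continuous, smooth means $C^\infty$, and $I:=[0,1]$. An ***lcs space*** is a locally compact, separable, metrizable space. It is finite-dimensional exactly when it embeds as a closed subset of some $\mathbb R^n$. A property holds ***near infinity*** if it holds outside some compact set. A map is ***proper*** if preimages of compact sets are compact.

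We write $g_0\simeq_c g_1$ if the two maps are joined by a homotopy that is stationary near infinity. Two maps $\iota:A\to B$ and $\iota':A\to B'$ are ***equivalent*** if $\iota$ is homotopic to $q\circ\iota'$ for some homotopy equivalence $q:B'\to B$.

For a closed subset $A$ of a metric space $(X,d)$, put $N_\varepsilon(A):=\{x\mid d(x,A)<\varepsilon\}$. As in [Jon25], $\mathscr F_d(A)$ is the filter generated by these sets. A family of sets is thus a ***base*** of $\mathscr F_d(A)$ if each member contains some $N_\varepsilon(A)$ and each $N_\varepsilon(A)$ contains some member.

### 2.2 Retraction theory

An ***ANR*** is a metrizable space $Z$ such that every map from a closed subset of a metrizable space into $Z$ extends to a neighbourhood. An ***ENR*** (Euclidean neighbourhood retract) is a finite-dimensional lcs ANR. Both classes are closed under taking open subsets and retracts. A ***polyhedron*** is a countable, locally finite, finite-dimensional simplicial complex. A ***smooth domain*** is a closed subset $P\subsetneq\mathbb R^n$ that is a smooth $n$-dimensional submanifold with boundary.

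**Theorem 2.1** (Borsuk's homotopy extension theorem [Hu65, Ch. IV]). *Let $C$ be closed in a metrizable space $Y$, and let $Z$ be an ANR. Every map $(Y\times\{0\})\cup(C\times I)\to Z$ extends to $Y\times I$.*

**Theorem 2.2** (Proper homotopy types). *Every ENR is properly homotopy equivalent to a polyhedron. Every polyhedron is properly homotopy equivalent to a smooth domain.*

Both statements are known. For the first, embed the ENR as a closed subset of a linear subspace of codimension three in $\mathbb R^n$, with $n\ge6$. It then has a mapping cylinder neighbourhood [Qui79, §3.1]. This is a topological manifold, and so has the proper homotopy type of a polyhedron [KS77, Essay III, §4]. For the second, embed the polyhedron as a closed subpolyhedron of a hyperplane and take a smooth regular neighbourhood [Hir62].

### 2.3 Shape relative to infinity

Let $Y$ be an lcs space and $Z$ an ANR. A ***germ*** $u$ from $Y$ to $Z$ is a map defined near infinity, where maps that agree near infinity are identified. Put
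$$[Y,Z]_u:=\{g:Y\to Z\mid g=u\text{ near infinity}\}/\simeq_c .$$
This set may be empty. A proper map $f:A\to P$ induces $f^*:[P,Z]_u\to[A,Z]_{u\circ f}$ by composition.

**Definition 2.3** (Shape equivalence relative to infinity). *A proper map $f:A\to P$ of lcs spaces is a shape equivalence relative to infinity if $f^*$ is a bijection for every ANR $Z$ and every germ $u$ from $P$ to $Z$.*

We abbreviate this to ***relative shape equivalence***. For compact $A$ and $P$ the germs play no role, and we recover the usual definition of a shape equivalence [MS82]. In general the notion differs from both shape equivalence and proper shape equivalence [BS74], as Example 3.3 shows.

**Lemma 2.4** (Invariance). *Relative shape equivalences are closed under composition and under proper homotopy. Every proper homotopy equivalence is one.*

*Proof.* The statement about composition is immediate.

Fix $Z$. Let $M(Y)$ be the simplicial set whose $k$-simplices are the maps $Y\times\Delta^k\to Z$. Let $M_\infty(Y)$ be the direct limit of $M(Y\setminus K)$ over compact sets $K$. By Theorem 2.1, restriction $M(Y)\to M_\infty(Y)$ is a Kan fibration, and $[Y,Z]_u$ is the set of components of its fibre over $u$.

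A proper homotopy $f_s:A\to P$ gives an edge $u\circ f_s$ of $M_\infty(A)$. Transport along this edge is a bijection $\tau:[A,Z]_{uf_0}\to[A,Z]_{uf_1}$. If $g$ has germ $u$, then $g\circ f_s$ lifts the edge. Hence $f_1^*=\tau\circ f_0^*$, which proves invariance under proper homotopy.

Finally, let $f'$ be a proper homotopy inverse of $f$, and consider
$$[P,Z]_u\xrightarrow{f^*}[A,Z]_{uf}\xrightarrow{f'^*}[P,Z]_{uff'}\xrightarrow{f^*}[A,Z]_{uff'f}.$$
Both compositions of two consecutive arrows are bijective by the previous paragraph. So all three arrows are bijective. ∎

### 2.4 Engulfing

In high codimension, homotopies can be replaced by diffeomorphisms.

**Lemma 2.5** (Engulfing). *Let $N\ge 2m+2$, let $G\subseteq O\subseteq\mathbb R^N$ be open, and let $S\subseteq O\cap(\mathbb R^m\times\{0\})$ be closed in $O$. Suppose that $e:S\to G$, viewed as a map into $O$, is $\simeq_c$ to the inclusion. Then there is a diffeomorphism $h$ of $\mathbb R^N$, with compact support in $O$, such that $h(S)\subseteq G$ and $h|_S\simeq_c e$ as maps into $G$.*

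*Proof.* The set $M:=O\cap(\mathbb R^m\times\{0\})$ is a submanifold of $O$ and is closed in $O$. The given homotopy is stationary outside a compact set $K\subseteq S$. Declare it stationary also outside the interior of a compact neighbourhood of $K$ in $M$. By Theorem 2.1 it extends to a homotopy in $O$ from the inclusion of $M$ to a map $\bar e:M\to O$.

Since $N\ge2m+2$, Whitney's general position theorems apply to $\bar e$ and to the homotopy. They give a smooth embedding $e':M\to O$, as close to $\bar e$ as we like, and an isotopy from the inclusion to $e'$ that is stationary near infinity. The isotopy extension theorem then gives $h$, compactly supported in $O$, with $h|_M=e'$. See [Hir76, Ch. 2, 3, 8] for these results.

The maps $e$ and $e'|_S$ differ only on a compact set. If the approximation is close enough, the linear homotopy between them therefore stays in $G$. ∎

### 2.5 Dynamical systems and stability

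A ***semiflow*** on $(X,d)$ is a map $\varphi:X\times\mathbb R_{\ge0}\to X$ with $\varphi^0=\mathrm{id}$ and $\varphi^{s+t}=\varphi^s\circ\varphi^t$. We use the stability notion of [Jon25]. A non-empty closed set $A$ is ***uniformly asymptotically stable***, or a ***closed attractor***, if the following two conditions hold.

- For every $\varepsilon>0$ there is $\delta>0$ such that $\varphi^t(N_\delta(A))\subseteq N_\varepsilon(A)$ for all $t\ge0$.
- There is $a>0$ such that, for every $\varepsilon>0$, we have $\varphi^t(N_a(A))\subseteq N_\varepsilon(A)$ for all large $t$.

Its basin is $B_u(A):=\{x\mid d(\varphi^t(x),A)\to0\}$. We say that a space ***can be a global attractor*** if it is homeomorphic to a closed attractor in some Euclidean space $\mathbb R^N$ whose basin is $\mathbb R^N$.

It is useful to have a weaker notion that does not refer to the metric.

**Definition 2.6** (Gauge). *Let $A\subseteq X$ be closed and forward invariant. A gauge for $A$ is a map $\omega:X\to\mathbb R_{\ge0}$ such that $\omega^{-1}(0)=A$ and $\omega\circ\varphi^t\to0$ uniformly on compact sets as $t\to\infty$.*

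**Remark 2.7** (Closed attractors have gauges). A closed attractor is forward invariant by the first condition above. By the second, $B_u(A)=\bigcup_{t\geq 0}(\varphi^t)^{-1}(N_a(A))$. This set is open and forward invariant, and $d(\cdot,A)$ is a gauge on it.

## 3 A theorem by Günther and Segal and its limits

For compact sets, our question has the following answer.

**Theorem 3.1** ([GS93]). *A finite-dimensional compact metric space is homeomorphic to an attractor of a flow on a manifold if and only if it has the shape of a finite polyhedron.*

Moreover, the inclusion of a compact attractor into its basin is a shape equivalence [KR00]. Our first example shows how badly this fails for closed attractors.

**Example 3.2** (Deleting a closed set). Let $Y$ be a connected ENR and let $A\subseteq Y$ be open and non-empty. Put
$$X:=(Y\times\mathbb R_{>0})\cup(A\times\{0\}),\qquad \varphi^t(y,s):=(y,e^{-t}s).$$
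Then $X$ is an ENR, being open in $Y\times\mathbb R_{\ge0}$, and $s$ is a gauge for $A\times\{0\}$. The projection $X\to Y$ is a homotopy equivalence. When $Y$ is a circle and $A$ is the complement of a point, this is a one-sided version of [LYC22, Ex. 22]. ∘

Taking $Y=\mathbb R^2$, we see that any planar domain can attract a contractible space. One might conclude that nothing of Theorem 3.1 survives. We will see, however, that a punctured torus cannot attract a contractible ENR. The next example shows what Definition 2.3 does allow.

**Example 3.3** (Adding topology along a ray). Let $P$ be a connected, non-compact polyhedron. It contains a subcomplex homeomorphic to $\mathbb R_{\ge0}$. For $k\geq 1$, form $P'$ by gluing $\mathbb S^k\times\mathbb R_{\ge0}$ to this ray along $\{*\}\times\mathbb R_{\ge0}$. Then $P'$ is homotopy equivalent to $P\vee\mathbb S^k$.

Nevertheless, $P\hookrightarrow P'$ is a relative shape equivalence. For every $T$, the space $P'$ strongly deformation retracts onto $P\cup(\mathbb S^k\times[T,\infty))$ by a homotopy that is stationary near infinity. Fix a germ $u$ on $P'$. A map on $P$ that equals $u$ near infinity extends by $u$ to this subspace when $T$ is large. The same holds for a homotopy that is stationary near infinity. Composing with the retraction gives surjectivity and injectivity, respectively. ∘

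For a picture, take a ray on the cylinder $\mathbb S^1\times\mathbb R_{\ge0}\subset\mathbb R^3$ and let it wind around the cylinder ever more tightly. Each metric neighbourhood of the ray then contains all but a compact part of the cylinder. Our realization generalizes this picture.

## 4 Closed attractors

### 4.1 Main results

We start with necessity. For an arbitrary Lyapunov function, the retractions between sublevel sets need not be proper, since points from arbitrarily far away may pass through a given compact set. We build a penalty for this into the function.

**Lemma 4.1** (Proper retractions between sublevel sets). *Let $\varphi$ be a semiflow on an lcs space $X$, and let $A\subseteq X$ have a gauge. There is a map $W:X\to\mathbb R_{\ge0}$ with $W^{-1}(0)=A$ such that each $D_c:=\{W\le c\}$, $c>0$, is a strong deformation retract of $X$. Moreover, $D_c\hookrightarrow D_1$ is a proper homotopy equivalence for $0<c\le1$.*

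*Proof.* Put $v(x):=\sup_{t\ge0}\omega(\varphi^t(x))$. This is a locally uniform limit of maxima over bounded time intervals, so it is continuous. It is again a gauge, and it does not increase along orbits.

Choose a proper map $\rho:X\to[1,\infty)$ and define, for $i\ge1$,
$$w_i(x):=\sup_{t\ge0}\ e^t\,\rho(\varphi^t(x))\,\max\{v(\varphi^t(x))-1/i,\ 0\}.$$
For $x$ in a compact set, only a bounded interval of times contributes. So $w_i$ is finite and continuous. Also, $w_i(\varphi^t(x))\le e^{-t}w_i(x)$.

Choose $b_i>0$ with $b_iw_i\le2^{-i}$ on $\{\rho\le i\}$, and set $W:=\sum_ib_iw_i$. Then $W$ is continuous, $W^{-1}(0)=A$, and $W(\varphi^t(x))\le e^{-t}W(x)$.

Let $\tau_c(x)$ be the first time at which the orbit of $x$ lies in $D_c$. We have $W(\varphi^t(x))>c$ for $t<\tau_c(x)$ and $W(\varphi^t(x))<c$ for $t>\tau_c(x)$. Both inequalities are open conditions on $x$, so $\tau_c$ is continuous. Hence
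$$H(x,s):=\varphi^{s\tau_c(x)}(x)$$
is a strong deformation retraction of $X$ onto $D_c$.

Let $c\le1$. It remains to show that the restriction $H:D_1\times I\to D_1$ is proper. Let $K\subseteq D_1$ be compact. The compact set $K':=K\cap\{W\ge c\}$ misses $A$, so $v\ge2/i$ on $K'$ for some $i$.

Suppose that $x\in D_1$ and $H(x,s)\in K$. If $x\in D_c$, then $x\in K$. Otherwise $H(x,s)\in K'$, so $v(x)\ge2/i$ and
$$1\ge W(x)\ge b_iw_i(x)\ge b_i\rho(x)/i.$$
Thus the preimage of $K$ is a closed subset of the compact set $(K\cup\{\rho\le i/b_i\})\times I$. ∎

**Lemma 4.2** (⇒ relative shape equivalence). *Let $\varphi$ be a semiflow on an ENR $X$, and let $A\subseteq X$ have a gauge. Then $A\hookrightarrow X$ is equivalent to a relative shape equivalence from $A$ to a polyhedron.*

*Proof.* The set $D:=D_1$ is a deformation retract of $X$, and hence an ENR. By Theorem 2.2 and Lemma 2.4, it suffices to show that $A\hookrightarrow D$ is a relative shape equivalence. Fix a germ $u$ from $D$ to an ANR $Z$. By Lemmas 4.1 and 2.4, restriction $[D,Z]_u\to[D_c,Z]_u$ is bijective for $0<c\le1$.

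*Surjectivity.* Let $g:A\to Z$ equal $u$ near infinity. Choose a closed set $E\subseteq D$, with relatively compact complement, such that $u$ is defined on $E$ and $g=u$ on $A\cap E$. The map $g\cup u$ extends from $A\cup E$ to an open neighbourhood in $D$. The complement of this neighbourhood is compact and misses $A$, so it misses $D_c$ for small $c$. Hence the class of $g$ comes from $[D_c,Z]_u$, and so from $[D,Z]_u$.

*Injectivity.* Let $g_0,g_1:D\to Z$ have germ $u$, and suppose that $g_0|_A\simeq_c g_1|_A$. Choose $E$ as before, now such that $g_0=g_1=u$ on $E$ and the homotopy is stationary on $A\cap E$. These data define a map on
$$(D\times\{0,1\})\cup((A\cup E)\times I).$$
It extends to an open neighbourhood. For the same reason as above, this neighbourhood contains $D_c\times I$ for small $c$. So $g_0$ and $g_1$ have the same class in $[D_c,Z]_u$, and therefore in $[D,Z]_u$. ∎

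We turn to sufficiency. First we give the polyhedron a uniform geometry. The ***reach*** of a closed set $C\subseteq\mathbb R^n$ at $x\in C$ is the supremum of the radii $r$ such that every point within distance $r$ of $x$ has a unique nearest point in $C$. It is continuous in $x$, and it is positive when $C$ is a smooth submanifold [Fed59, §4].

**Lemma 4.3** (A model with positive reach). *Every polyhedron is properly homotopy equivalent to a smooth domain whose boundary has reach at least $2$ at every point.*

*Proof.* Start with a smooth domain $P\subset\mathbb R^n$ from Theorem 2.2. By Sard's theorem there are radii $0=r_0<r_1<r_2<\cdots$, tending to infinity, such that the spheres $\{\|x\|=r_i\}$, $i\ge1$, are transverse to $\partial P$.

Each of these spheres has a tubular neighbourhood in which $P$ is a product. By uniqueness of tubular neighbourhoods, a diffeomorphism supported near the spheres makes the product structures radial. So we may assume that there are positive numbers $\eta_1\ge\eta_2\ge\cdots$ with the following properties. The annuli
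$$R_i:=\{r_i-2\eta_i\le\|x\|\le r_i+2\eta_i\}$$
are disjoint and miss the origin. On $R_i$, the set $P$ agrees with a set $C_i$ that is invariant under all positive dilations.

Given $1\le\lambda_0\le\lambda_1\le\cdots$, let $\lambda$ be a smooth non-decreasing function that passes from $\lambda_{i-1}$ to $\lambda_i$ on $[r_i-\eta_i,r_i+\eta_i]$ and is locally constant elsewhere. Then $\Phi(x):=\lambda(\|x\|)x$ is a diffeomorphism of $\mathbb R^n$. Put $P':=\Phi(P)$.

On $\Phi(R_i)$, the set $P'$ agrees with $C_i$. Hence $P'$ agrees with $\mu P$ on $\mu R_i$ for every $\mu\in[\lambda_{i-1},\lambda_i]$. Between the annuli, $\Phi$ is a dilation.

Now let $y\in\partial P'$. Choose $i\geq1$ with $\lambda_{i-1}r_{i-1}\le\|y\|\le\lambda_ir_i$, and put $\mu:=\max\{\lambda_{i-1},\|y\|/r_i\}$. By the preceding paragraph, $P'$ agrees with $\mu P$ on the ball of radius $\mu\eta_i$ about $y$. Also, $\|y/\mu\|\le r_i$.

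The reach of $\partial P$ is at least some $\varrho_i>0$ at points of norm at most $r_i$. Choose the $\lambda_i$ so that $\lambda_{i-1}\min\{\eta_i,\varrho_i\}>4$ for all $i\geq1$. For a point within distance $2$ of $y$, all nearest points of $\partial P'$ and of $\mu\,\partial P$ lie within distance $4$ of $y$. They are therefore the same for both sets, and there is exactly one. ∎

Next we make the image of $A$ dense at infinity.

**Lemma 4.4** (Filling $P$ at infinity). *Let $f:A\to P$ be a relative shape equivalence, with $A\neq\varnothing$ and $P$ a connected smooth domain. After a proper homotopy of $f$, we have $d(p,f(A))\to0$ as $p\to\infty$ in $P$.*

*Proof.* There is nothing to prove if $P$ is compact, so suppose it is not. We apply Definition 2.3 twice with $Z=\{0,1\}$.

First take $u=0$. The set $[P,Z]_u$ has one element, so $[A,Z]_{uf}$ has one element. Hence $A$ has no non-empty compact open subset. In particular, $A$ is not compact and has no isolated points.

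Second, let $K\subseteq P$ be compact and let $U$ be an unbounded component of $P\setminus K$. We claim that $f(A)$ meets $U$. Otherwise, let $u$ be the indicator function of $U$ on $P\setminus K$. Then $uf=0$, so $[A,Z]_{uf}$ is non-empty, and hence so is $[P,Z]_u$. As $P$ is connected and $U$ is unbounded, $u=1$ near infinity. Thus $P\setminus U$ is compact, and so is $A=f^{-1}(P\setminus U)$. This is a contradiction.

Choose a compact exhaustion $\varnothing=K_0\subseteq K_1\subseteq\cdots$ of $P$ such that all components of each $P\setminus K_l$ are unbounded. This is arranged by adding the bounded components to $K_l$. Choose also points $p_i\to\infty$ in $P$ such that $d(p,\{p_1,p_2,\dots\})\to0$ as $p\to\infty$.

Let $l(i)$ be the largest $l$ with $p_i\notin K_l$, and let $U_i$ be the component of $P\setminus K_{l(i)}$ that contains $p_i$. Since $l(i)\to\infty$, a compact set meets only finitely many $U_i$.

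Each $f^{-1}(U_i)$ is open and non-empty, and hence infinite. So we can pick distinct points $a_i\in f^{-1}(U_i)$. They form a closed discrete set, and so have pairwise disjoint compact neighbourhoods $A_i\subseteq f^{-1}(U_i)$. The family $(A_i)$ is locally finite.

By Theorem 2.1 there is a homotopy of $f|_{A_i}$ within $U_i$ that is stationary on the frontier of $A_i$ and moves $f(a_i)$ along a path to $p_i$. Perform all these homotopies at once, keeping $f$ fixed elsewhere. The resulting homotopy is proper, because a compact set meets only finitely many $U_i$. The image of its final map contains every $p_i$. ∎

**The model.** Let $A$ be a non-empty finite-dimensional lcs space, and let $f:A\to P$ be a relative shape equivalence to a connected polyhedron. By Lemmas 2.4, 4.3 and 4.4, we may replace $f$ by an equivalent map and assume the following:

- $P\subset\mathbb R^n$ is a smooth domain whose boundary has reach at least $2$;
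- $d(p,f(A))\to0$ as $p\to\infty$ in $P$.

If $A$ is a smooth manifold, we may also take $f$ smooth. To do so, push $f$ into the interior of $P$ along a collar and approximate it there, moving points by distances that tend to zero at infinity.

Choose an embedding $g_0$ of $A$ into a Euclidean unit ball and a map $\eta:A\to(0,1]$ that tends to zero at infinity. Take both smooth if $A$ is smooth. The map
$$g:=\tfrac12\eta\cdot(1,g_0):A\to\mathbb R^{m-n}$$
is injective, has norm less than $1$, and tends to zero at infinity. This defines $m$, and we fix $N:=2m+2$. Then
$$j:=(f,g,0):A\to\mathbb R^n\times\mathbb R^{m-n}\times\mathbb R^{N-m}$$
is injective and proper. So it is a closed embedding, and it is a smooth embedding if $A$ is smooth. We identify $A$ with $j(A)$ and $P$ with $P\times\{0\}$. By construction,
$$d(a,P)\to0\ \text{ as }a\to\infty\text{ in }A,\qquad d(p,A)\to0\ \text{ as }p\to\infty\text{ in }P.\tag{4.1}$$

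Let $\Omega':=\{x\in\mathbb R^n\mid d(x,P)<1\}$ and $\Omega:=\Omega'\times\mathbb R^{N-n}$. Put $\vartheta(s):=e^{-1/s}/(1-s)$ for $0<s<1$, and $\vartheta(0):=0$. Define
$$F(x,y):=\vartheta(d(x,P))+\|y\|^2\ \text{ on }\Omega,\qquad F:=\infty\ \text{ off }\Omega,\qquad T(c):=\{F<c\}.$$
Within the reach, the signed distance to $\partial P$ is smooth and has gradient of norm one. So $F$ is smooth on $\Omega$, with $\|\nabla F\|^2=\vartheta'(d(x,P))^2+4\|y\|^2$. We record three properties.

- **(F1)** For $0<c<\infty$, the sets $\{F\le c\}$ are closed in $\mathbb R^N$, and the sets $T(c)$ form a base of $\mathscr F_d(P)$.
- **(F2)** For $0<a<b<\infty$, the norm $\|\nabla F\|$ is bounded above and bounded away from zero on $\{a\le F\le b\}$.
- **(F3)** The nearest point projection $\pi:\Omega\to P$ is continuous, and $F$ does not increase along the segment from $z$ to $\pi(z)$. Moreover, $\pi\circ j=f$.

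The main step is to move the neighbourhoods $T(c)$ of $P$ onto neighbourhoods of $A$.

**Lemma 4.5** (Nested neighbourhoods). *There are numbers $1=c_0>c_1>\cdots$, tending to zero, and compactly supported diffeomorphisms $h_0=\mathrm{id},h_1,\dots$ of $\mathbb R^N$ such that $h_{i+1}=h_i$ outside $T(c_i)$ and the sets $U_i:=h_i(T(c_i))$ form a base of $\mathscr F_d(A)$.*

*Proof.* We construct $c_i$ and $h_i$ inductively, maintaining
$$A\subseteq U_i\qquad\text{and}\qquad\pi h_i^{-1}j\simeq_c f\ \text{ as maps }A\to P.\tag{4.2}$$
This holds for $i=0$. Assume it for $i$, and put
$$Z:=U_i\cap N_{1/(i+1)}(A).$$
This is an open neighbourhood of $A$, and hence an ANR. By (4.1) and (F1), there are $c'\in(0,c_i/2)$ and a closed ball $Q\supseteq\operatorname{supp}h_i$ with
$$T(c')\setminus Q\subseteq Z.\tag{4.3}$$

For $a\in A$, let $\sigma_a$ be the segment from $f(a)$ to $j(a)$. Since $f$ is proper and $g\to0$, for every $c>0$ and every compact $Q'\subset\mathbb R^N$ we have
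$$\sigma_a\subseteq T(c)\setminus Q'\quad\text{for all $a$ near infinity.}\tag{4.4}$$
For a map $\chi:A\to I$, write $j_\chi:=(f,\chi g,0)$, so that $j_\chi(a)\in\sigma_a$.

Fix a compactly supported $\chi$ with $\chi(a)=1$ whenever $\sigma_a\not\subseteq T(c')\setminus Q$. By (4.3),
$$j_{\chi'}(A)\subseteq Z\quad\text{whenever }\chi\le\chi'\le1.\tag{4.5}$$
Also, $j_\chi=f$ near infinity. Finally, $\pi h_i^{-1}j_\chi=\pi h_i^{-1}j$, since both sides equal $f$ wherever $\chi<1$.

*Step 1: moving $P$ into $Z$.* By (4.3), the inclusion of $P\setminus Q$ defines a germ from $P$ to $Z$. Surjectivity of $f^*$ gives a map $e:P\to Z$ that equals the inclusion near infinity and satisfies $ef\simeq_c j_\chi$ in $Z$. Using (4.2), we obtain
$$(\pi h_i^{-1}e)\circ f\ \simeq_c\ \pi h_i^{-1}j_\chi\ =\ \pi h_i^{-1}j\ \simeq_c\ f.$$
Injectivity of $f^*$, for the target $P$ and the germ of $\mathrm{id}_P$, now gives $\pi h_i^{-1}e\simeq_c\mathrm{id}_P$. By (F3), it follows that $h_i^{-1}e$ is $\simeq_c$ to the inclusion of $P$ within $T(c_i)$.

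Apply Lemma 2.5 to $h_i^{-1}e$, with $S=P$, $O=T(c_i)$ and $G=h_i^{-1}(Z)$. Call the resulting diffeomorphism $\alpha$, and put $h':=h_i\alpha$. Then $h'(P)\subseteq Z$ and $h'|_P\simeq_c e$ in $Z$. Hence there is a homotopy $H_s$ in $Z$, stationary near infinity, with
$$H_0=h'f,\qquad H_1=j_\chi.$$

Choose $c\in(0,c']$ so small that $h'(T(c))\subseteq Z$. Outside a closed ball containing $Q\cup\operatorname{supp}h'$, this holds by (4.3). Inside that ball, it holds for small $c$ by compactness.

*Step 2: moving $A$ into $h'(T(c))$.* By (4.4) there is a compact set $K\subseteq A$ such that, for $a\notin K$,
$$\chi(a)=0,\qquad H_s(a)=f(a)\ \text{ for all }s,\qquad\sigma_a\subseteq T(c)\setminus(Q\cup\operatorname{supp}h').$$
Choose $\psi:A\to I$ with $\psi=0$ on $K$ and $\psi=1$ near infinity. Then $j_\psi(A)\subseteq T(c)$.

The homotopy $H_s+(0,\psi g,0)$ equals $H_s$ on $K$ and equals $j_\psi$ off $K$. It therefore lies in $Z$, is stationary near infinity, and joins $h'j_\psi$ to $j_{\chi+\psi}$. By (4.5), the linear homotopy from $j_{\chi+\psi}$ to $j$ also lies in $Z$, and it is stationary near infinity. Thus $h'j_\psi\simeq_c j$ in $Z$.

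Apply Lemma 2.5 to $h'j_\psi$, with $S=A$, $O=Z$ and $G=h'(T(c))$. Call the resulting diffeomorphism $\beta$, and set
$$c_{i+1}:=c,\qquad h_{i+1}:=\beta^{-1}h'.$$
As $\beta$ preserves $Z$, we have
$$A\subseteq U_{i+1}\subseteq Z\subseteq N_{1/(i+1)}(A).\tag{4.6}$$
The map $\alpha$ is supported in $T(c_i)$, and $\beta$ is supported in $Z\subseteq h_i(T(c_i))$. So $h_{i+1}=h_i$ outside $T(c_i)$. Finally,
$$h_{i+1}^{-1}j=h'^{-1}\beta j\simeq_c j_\psi\quad\text{in }T(c),$$
and $\pi j_\psi=f$. This gives (4.2) for $i+1$ and completes the induction.

In view of (4.6), it remains to show that each $U_i$ contains a metric neighbourhood of $A$. By (4.1) and (F1), a ball of fixed radius about any $a\in A$ near infinity lies in $T(c_i)\setminus\operatorname{supp}h_i$, and hence in $U_i$. The rest of $A$ lies in a compact subset of the open set $U_i$. ∎

The next lemma enlarges the basin to all of $\mathbb R^N$ in the contractible case, without changing anything near $A$.

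**Lemma 4.6** (Contractible basins). *If $P$ is contractible, there is a diffeomorphism $\Theta:\Omega\to\mathbb R^N$ that is the identity on $\{F\le1\}$. On each set $\{F\le c\}$ with $c<\infty$, it agrees with a compactly supported diffeomorphism of $\mathbb R^N$.*

*Proof.* We first prove the following claim. For every $c>0$ and every compact $Q\subset\mathbb R^N$, there is a compactly supported diffeomorphism $\gamma$ that fixes $\{F\le c\}$ pointwise and satisfies $\gamma(Q)\subseteq\Omega$.

The set $C:=\{x\in\Omega'\mid\vartheta(d(x,P))\le c\}$ is closed in $\mathbb R^n$. Let $K\subset\mathbb R^n$ be a cube containing the projection of $Q$. Triangulate $K$ so finely that the union $K_0$ of the closed simplices meeting $C$ lies in $\Omega'$. Since $\Omega'$ is contractible, the inclusion $K_0\hookrightarrow\Omega'$ extends to a map $r:K\to\Omega'$. Put $r_s(x):=(1-s)x+s\,r(x)$ and
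$$e_s(x):=\big(r_s(x),\ \|r_s(x)-x\|,\ 0\big)\in\mathbb R^n\times\mathbb R\times\mathbb R^{N-n-1}.$$
On $S:=(K\setminus C)\times\{0\}$, this homotopy takes values in $O:=\mathbb R^N\setminus(C\times\{0\})$. It is stationary outside the compact set $\overline{K\setminus K_0}\times\{0\}\subseteq S$, and it ends in $G:=\Omega\cap O$.

Lemma 2.5 gives $h$, with compact support disjoint from $C\times\{0\}$, such that $h(K\times\{0\})\subseteq\Omega$. Let $\Lambda(x,y):=(x,\varepsilon y)$. For small $\varepsilon>0$, the set $\Lambda(\{F\le c\})$ misses $\operatorname{supp}h$, and $h\Lambda(Q)\subseteq\Omega$. Since $\Lambda(\Omega)=\Omega$, the map $\gamma:=\Lambda^{-1}h\Lambda$ proves the claim.

Now start with $\Theta_1:=\mathrm{id}$ and $b_1:=1$. Given $\Theta_l$ and $b_l$, apply the claim with $c=b_l$ and $Q=\Theta_l^{-1}(\{\|z\|\le l\})$. Put $\Theta_{l+1}:=\Theta_l\gamma^{-1}$, and choose $b_{l+1}>b_l+1$ with $\gamma(Q)\subseteq T(b_{l+1})$.

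Then $\Theta_{l+1}=\Theta_l$ on $\{F\le b_l\}$, and $\Theta_{l+1}(T(b_{l+1}))$ contains the ball of radius $l$. The map that equals $\Theta_l$ on each $T(b_l)$ is therefore an injective local diffeomorphism of $\Omega$ onto $\mathbb R^N$. ∎

**Lemma 4.7** (⇐ relative shape equivalence). *In the model above, there is a smooth function $L:\mathbb R^N\to[0,1]$, with bounded gradient and $L^{-1}(0)=A$, such that $A$ is uniformly asymptotically stable under $\dot z=-\nabla L(z)$ with basin $\Omega$. If $P$ is contractible, there is also such a function for which the basin is $\mathbb R^N$.*

*Proof.* Define $V:\mathbb R^N\to[0,\infty]$ by $V:=F\circ h_i^{-1}$ outside $U_i$, and by $V:=0$ on $A=\bigcap_iU_i$. By Lemma 4.5 this is consistent, and
$$\max\{V,c_i\}=\max\{F,c_i\}\circ h_i^{-1}.$$
In particular, $\{V<\infty\}=\Omega$. For the second assertion, replace $V$ by $V\circ\Theta^{-1}$, which is finite everywhere. In both cases $V$ has the following properties.

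- The sets $\{V<c\}$, $0<c\le1$, form a base of $\mathscr F_d(A)$.
- For $0<a<b<\infty$, there is a compactly supported diffeomorphism $h$ such that $V$ and $F\circ h^{-1}$ agree once their values are truncated to $[a,b]$.

So $V$ is continuous, and it is smooth on $\{0<V<\infty\}$. By (F2), the norm $\|\nabla V\|$ is bounded above and bounded away from zero on each set $\{a\le V\le b\}$.

For $l\ge2$, choose a smooth function $\kappa_l$ that equals $0$ on $[0,1/l]$, equals $1$ on $[l,\infty]$, and has positive derivative in between. Each $\kappa_l\circ V$ is smooth on $\mathbb R^N$ and has bounded gradient.

Choose $\varepsilon_l\in(0,2^{-l}]$ so small that $\varepsilon_l\,\kappa_l\circ V$ has gradient bounded by $2^{-l}$ everywhere, and has $C^l$-norm at most $2^{-l}$ on the ball of radius $l$. Then
$$L:=\sum_{l\ge2}\varepsilon_l\,\kappa_l\circ V$$
is smooth, has bounded gradient, and vanishes exactly on $A$. Its negative gradient flow is complete.

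Points with $V=0$ or $V=\infty$ are extrema of $L$, and so are equilibria. On $\{a\le V\le b\}$, for any $l$ with $1/l<a<b<l$, we have
$$\dot V\le-\varepsilon_l\,\kappa_l'(V)\,\|\nabla V\|^2,$$
and the right-hand side is bounded above by a negative constant. Hence the sublevel sets of $V$ are forward invariant, and all of $\{V\le b\}$ enters $\{V<a\}$ in bounded time. By the first property of $V$, the set $A$ is uniformly asymptotically stable, with basin $\{V<\infty\}$. ∎

**Theorem 4.8** (Classification). *Let $A$ be a non-empty, locally compact, separable, metrizable space of finite dimension. Let $\iota:A\to B$ be a map to a path-connected space. The following are equivalent.*

*(i) $A$ embeds as a closed attractor of a semiflow on an ENR, with some compatible metric, so that $A\hookrightarrow B_u(A)$ is equivalent to $\iota$.*

*(ii) $A$ embeds as a closed, forward invariant set with a gauge, for a semiflow on an ENR $X$, so that $A\hookrightarrow X$ is equivalent to $\iota$.*

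*(iii) The map $\iota$ is equivalent to a shape equivalence relative to infinity from $A$ to a finite-dimensional, locally finite polyhedron.*

*(iv) For some $N$, the space $A$ embeds as the zero set of a smooth function $L:\mathbb R^N\to[0,1]$ with bounded gradient, so that $A$ is uniformly asymptotically stable under $\dot z=-\nabla L(z)$ in the Euclidean metric and $A\hookrightarrow B_u(A)$ is equivalent to $\iota$.*

*When these conditions hold and $B$ is contractible, one can take $B_u(A)=\mathbb R^N$ in (iv). If $A$ is a smooth manifold, the embedding in (iv) can be taken smooth.*

*Proof.* The implication (iv)⇒(i) is trivial, and (i)⇒(ii) is Remark 2.7. Lemma 4.2 gives (ii)⇒(iii).

Assume (iii). The polyhedron is connected because $B$ is path-connected, so the model applies. By (F3), $\pi:\Omega\to P$ is a homotopy equivalence with $\pi j=f$. Lemma 4.7 therefore gives (iv) and the statement about contractible $B$. Smoothness of $j$ was arranged in the model. ∎

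We call $\iota$ ***realizable*** when these conditions hold. In particular, $A$ can be a global attractor exactly when the map from $A$ to a point is realizable.

### 4.2 Obstructions and examples

We write $\check H^*$ for Čech cohomology and $\check H^*_c$ for its compactly supported version. Ranks and dimensions take values in $\mathbb N\cup\{\infty\}$.

**Corollary 4.9** (Cohomological obstructions). *Let $A$ have a gauge for a semiflow on an ENR $X$. For example, $A$ may be a closed attractor in an ENR, with $X=B_u(A)$.*

*(i) For any coefficient group, the natural map $\check H^q_c(A)\to\check H^q(A)$ factors through $H^q(X)$.*

*(ii) For compact $K\subseteq A$, the image of $\check H^q_c(A;\mathbb Z)\to\check H^q(K;\mathbb Z)$ is finitely generated.*

*(iii) Let $A$ be a $k$-manifold without boundary. Let $\mathbb F=\mathbb Z/2$, or let $\mathbb F$ be any field if $A$ is oriented. Then the intersection pairing $H_q(A;\mathbb F)\times H_{k-q}(A;\mathbb F)\to\mathbb F$ has rank at most $\dim H^q(X;\mathbb F)$.*

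*Proof.* Take $f:A\to P$ from Lemma 4.2. Let $Z$ be an ANR model of the Eilenberg–MacLane space $K(G,q)$, and let $u$ be the constant germ at its base point. Then $[Y,Z]_u=\check H_c^q(Y;G)$ for every lcs space $Y$ [Hub61]. So $f^*:\check H_c^q(P)\to\check H_c^q(A)$ is an isomorphism.

By naturality, the map in (i) is the composition
$$\check H_c^q(A)\cong\check H_c^q(P)\to H^q(P)\xrightarrow{f^*}\check H^q(A),$$
and $H^q(P)\cong H^q(X)$. For (ii), note that $f(K)$ lies in a finite subcomplex of $P$. For (iii), Poincaré duality identifies the map in (i) with the adjoint $H_{k-q}(A;\mathbb F)\to\operatorname{Hom}(H_q(A;\mathbb F),\mathbb F)$ of the pairing. ∎

For instance, suppose that the zero set of an output map $h$ on $\mathbb R^n$ is a punctured torus. Then no closed-loop semiflow on $\mathbb R^n$ keeps this set forward invariant while driving $h$ to zero uniformly on compact sets. Otherwise $\|h\|$ would be a gauge, contradicting (iii) with $q=1$.

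**Corollary 4.10** (Open subsets).

*(i) The restriction of a realizable map to a non-empty open subset is realizable.*

*(ii) Every non-empty open subset of a compact, contractible, finite-dimensional metric space can be a global attractor. In particular, so can $Y\times\mathbb R$ for every non-empty finite-dimensional lcs space $Y$.*

*(iii) Every connected polyhedron is homotopy equivalent to the basin of a smoothly embedded line that is a closed attractor of a smooth flow on some $\mathbb R^N$.*

*Proof.* (i) Realize $\iota$ as in Theorem 4.8(iv), with flow $\varphi$, and let $A'\subseteq A$ be open and non-empty. Put
$$X:=(B_u(A)\times\mathbb R_{\ge0})\setminus((A\setminus A')\times\{0\}).$$
The deleted set is closed and consists of equilibria of the flow $(z,s)\mapsto(\varphi^t(z),e^{-t}s)$. So $X$ is an invariant ENR, and $L(z)+s$ is a gauge for $A'\times\{0\}$. The projection $X\to B_u(A)$ is a homotopy equivalence, as one sees by moving $s$ linearly to $1$. This verifies Theorem 4.8(ii).

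(ii) The map from a compact contractible space to a point is a proper homotopy equivalence. It is realizable by Lemma 2.4 and Theorem 4.8, so (i) applies. The space $Y\times\mathbb R$ is open in the cone over the one-point compactification of $Y$.

(iii) Attach an edge to the polyhedron by one endpoint. Apply Example 3.2 to the interior of that edge, and then apply Theorem 4.8. ∎

Together, these two corollaries decide the global problem for several classes of manifolds.

**Corollary 4.11** (Manifolds as global attractors).

*(i) A non-empty surface without boundary can be a global attractor if and only if it is homeomorphic to an open subset of $\mathbb R^2$.*

*(ii) Let $M$ be a closed, connected, oriented smooth manifold of positive dimension. Then $TM$ can be a global attractor if and only if $\chi(M)=0$.*

*(iii) Let $K$ be a compact, simply connected smooth $2k$-manifold, $k\ge3$, that is built from handles of index at most $k$ and has torsion-free homology. Its interior can be a global attractor if and only if the intersection form on $H_k(K;\mathbb Z)$ is zero.*

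*Proof.* (i) Sufficiency follows from Example 3.2 and Theorem 4.8. For necessity, use Corollary 4.9(iii) with $\mathbb F=\mathbb Z/2$. The case $q=2$ excludes compact components. The case $q=1$ excludes embedded Möbius bands and punctured tori. So there are countably many components, each non-compact and of genus zero. Each is homeomorphic to an open subset of a disc [Ric63], and we place these in disjoint discs in the plane.

(ii) The zero section has self-intersection number $\pm\chi(M)$. Necessity thus follows from Corollary 4.9(iii) with $\mathbb F=\mathbb Q$. If $\chi(M)=0$, then $M$ has a nowhere vanishing vector field. Hence $TM\cong Y\times\mathbb R$ for a subbundle $Y$, and Corollary 4.10(ii) applies.

(iii) Necessity follows as in (ii). Conversely, suppose that the form is zero. The dual handles have index at least $k$, so $(K,\partial K)$ is $(k-1)$-connected and $\partial K$ is simply connected. Also, $K$ is homotopy equivalent to a $k$-dimensional complex.

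The only obstruction to deforming $\mathrm{id}_K$ into $\partial K$ is therefore the primary one. With $G:=\pi_k(K,\partial K)$, it is the image of the fundamental class of the pair under
$$H^k(K,\partial K;G)\to H^k(K;G)=\operatorname{Hom}(H_k(K),G).$$
This map is zero, since $H_k(K)\to H_k(K,\partial K)\cong\operatorname{Hom}(H_k(K),\mathbb Z)$ is the adjoint of the intersection form.

So $\mathrm{id}_K$ is homotopic to a cellular map $s:K\to K$ with image in $\partial K$. The mapping cone of $s$ is a finite contractible CW complex that contains the interior of $K$ as an open subset. Corollary 4.10(ii) now applies. ∎

**Example 4.12** (Solenoids). Let $\Sigma$ be the dyadic solenoid, so that $\check H^1(\Sigma;\mathbb Z)\cong\mathbb Z[1/2]$. By Corollary 4.10, the space $\Sigma\times\mathbb R$ can be a global attractor.

Now let $A$ be $\Sigma$ with a ray attached by its endpoint. Since $A\setminus\Sigma\cong\mathbb R$ and $\check H^2_c(\mathbb R;\mathbb Z)=0$, the map $\check H_c^1(A;\mathbb Z)\to\check H^1(\Sigma;\mathbb Z)$ is onto. By Corollary 4.9(ii), this $A$ is not a closed attractor in any ENR. ∘

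**Remark 4.13** (Sets of optimizers). Consider smooth functions $L:\mathbb R^N\to\mathbb R_{\geq0}$, with non-empty zero set, such that $\|\nabla L\|$ is bounded away from zero on $L^{-1}([a,b])$ for all positive values $a\le b$ of $L$. As $N$ varies, their zero sets are, up to homeomorphism, exactly the spaces that can be global attractors.

Indeed, the negative gradient flow of such an $L$ is forward complete, because $\int\|\dot z\|^2\,dt\le L(z(0))$, and $L$ is a gauge for it. Conversely, the function built in the contractible case of Lemma 4.7 has the stated property. So cylinders and $\Sigma\times\mathbb R$ occur as sets of optimizers under this condition. Under the Polyak–Łojasiewicz inequality, only contractible manifolds do [BCR26].

### 4.3 Relation to results for compact attractors

Let $A$ be compact. The first part of the proof of Lemma 4.4 shows that the polyhedron in Theorem 4.8(iii) must be compact. Condition (iii) then says that $\iota$ is equivalent to a shape equivalence from $A$ to a finite polyhedron. Every shape morphism into a finite polyhedron is represented by a map [MS82]. We thus recover Theorem 3.1 for connected $A$, together with the description of the basin.

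The compact case is the only one in which the topology of the attractor determines the basin.

**Corollary 4.14** (When the attractor determines the basin). *Let $A$ be a closed attractor in an ENR, with path-connected basin. The path-connected basins of all closed attractors in ENRs that are homeomorphic to $A$ have the same homotopy type if and only if $A$ is compact.*

*Proof.* If $A$ is compact, all these basins are ANRs with the shape of $A$. They are therefore homotopy equivalent [MS82].

If $A$ is not compact, take $f:A\to P$ from Theorem 4.8(iii). Since $f$ is proper, $P$ is not compact. By Example 3.3, Lemma 2.4 and Theorem 4.8, the homotopy type $P\vee\mathbb S^k$ also occurs as a basin. For $k>\dim P$ it differs from that of $P$. ∎

## 5 Discussion, conclusion and future work

Theorem 4.8 describes all finite-dimensional closed attractors in ENRs together with their path-connected basins. It also shows that incomplete metrics, singular state spaces and non-invertible dynamics produce no additional pairs. Every pair already occurs for a smooth gradient flow on a Euclidean space.

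The two directions serve different purposes. The obstructions apply to any given embedding, metric and closed-loop semiflow. The realization, like that of Günther and Segal, chooses the embedding and the ambient dimension. It does not decide whether a given subset can be stabilized by a given control system. We mention three questions that remain.

1. Our construction uses a large codimension. What is the least dimension in which a given realizable map occurs?
2. Which open $3$-manifolds can be global attractors? Theorem 4.8 turns this into a homotopy problem, but we have no criterion as explicit as Corollary 4.11.
3. If an ENR can be a global attractor, is it homeomorphic to an open subset of a contractible ENR? A positive answer would mean that Example 3.2 accounts for all of them.
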